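# Counting with one loose relaxation-time bound: lower bounds and a round-trip algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the inter-trace variance approach of Cousins, Haddadan and Upfal to approximate counting can be improved. We are given nested sets $S_0\supseteq\dots\supseteq S_m$, each at least half the size of its predecessor, a uniform sampler for $S_0$, and a black-box lazy reversible chain on each set. Let $V$ be the unknown sum of the asymptotic variances of the $m$ ratio estimators, assumed finite. Given a bound $\mathcal T$ on all relaxation times, DynaMITE estimates $|S_m|$ to relative error $\varepsilon$ in $\tilde O(m^2\mathcal T/\varepsilon+m^2V/\varepsilon^2)$ steps, plus burn-in.

We show that $\tilde O((\mathcal T+m)/\varepsilon+mV/\varepsilon^2)$ expected steps suffice, with no burn-in and with $\mathcal T$ bounding only the *last* chain. For large $m$, small error parameters and $\mathcal T\le 2^{\lfloor m/2\rfloor}$, an explicit family of instances shows that this is optimal up to an iterated logarithm in the variance term.

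The algorithm moves states both forward and backward along the sequence of chains, and we prove that this is necessary. In the same range, every algorithm that moves states only forward needs $\Omega(m\mathcal T/\varepsilon)$ steps, even when every true relaxation time is 2. The same factor-$m$ separation holds for approximate sampling when $m^2\le\mathcal T\le 2^{\lfloor m/2\rfloor}$.

## 1 Introduction

Given finite sets $S_0\supseteq\dots\supseteq S_m$, we want to estimate $Z=|S_m|/|S_0|$. The reduction of Jerrum, Valiant and Vazirani [JVV86] writes $Z$ as a product of $m$ ratios, each of which is the mean of an indicator and can be estimated by MCMC. A rigorous error guarantee requires a bound $\mathcal T$ on the relaxation times of the chains, and provable bounds are often much larger than the truth.

The DynaMITE estimator [CHU20] addresses this. Its leading cost is an unknown inter-trace variance, and $\mathcal T$ enters only through burn-in and a term of order $1/\varepsilon$. In the counting application of [CHU20], however, that term is paid $m$ times at precision $\varepsilon/m$. This raises a question:

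*How many times must a counting algorithm pay for a loose relaxation-time bound?*

At constant accuracy and confidence, a constant number of payments is enough. Algorithms that use the chains separately, or in increasing order, must pay $\Omega(m)$ times in the parameter range of Section 4.

### 1.1 Preliminaries

**Chains and variances.** All chains are finite, reversible and lazy, so their eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ are nonnegative. The relaxation time is $1/(1-\lambda_2)$, and $\mathcal T$ is always a positive integer. Logarithms are natural.

Let $P$ have stationary law $\nu$ and orthonormal eigenfunctions $e_k$. The inter-trace variance $\mathrm{trv}^{(t)}(P,g)$ is the variance of the average of $g$ along a stationary trace of length $t$. The asymptotic variance is
$$v(P,g)=\lim_{t\to\infty}t\,\mathrm{trv}^{(t)}(P,g)=\sum_k\frac{1+\lambda_k}{1-\lambda_k}\langle g-\nu(g),e_k\rangle_\nu^2\in[0,\infty],\tag{1}$$
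where terms with zero coefficient are omitted. It lies between $\mathrm{Var}_\nu(g)$ and $2\tau_{\rm rel}\mathrm{Var}_\nu(g)$. For irreducible $P$ it has the same order as the quantity $\tau_{\rm rel}\mathrm{trv}^{(\tau_{\rm rel})}$ used in [CHU20].

**Definition 1.1 (Instances and cost).** An *instance* consists of:

- nonempty finite sets $S_0\supseteq\dots\supseteq S_m$ with $|S_{i+1}|\ge|S_i|/2$;
- for each $i$, a chain $M_i$ reversible for the uniform law $\pi_i$ on $S_i$;
- one given state $x_*\in S_m$.

Put $f_i=\mathbf 1_{S_{i+1}}$, $v_i=v(M_i,f_i)$ and $V=\sum_{i<m}v_i$.

A *query* is a draw from $\pi_0$, or one step of some $M_i$ from any previously obtained state in $S_i$. Every state comes with its *depth* $\max\{i:x\in S_i\}$. The *cost* is the number of queries. An algorithm is *$(\varepsilon,\delta)$-correct* on an instance if it returns a value outside $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at most $\delta$.

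**Definition 1.2 (Forward algorithms).** Tag each answer with the index of the chain that produced it. Draws and $x_*$ get tag 0. An algorithm is *forward* if it applies $M_i$ only to answers with tag at most $i$.

A forward algorithm may clone states, restart, and revisit levels adaptively. The class includes per-ratio mean estimation, warm-start annealing, annealed importance sampling and sequential Monte Carlo built from the chains $M_i$.

### 1.2 Related Work

The closest work is [CHU20] and its extension to Gibbs partition functions by Haddadan, Zhuang, Cousins and Upfal [HZCU21]. Both need a bound for every chain, and both use a burn-in of order $\mathcal T\log(1/\pi_{\min})$. The latter applies its mean estimator either at every temperature or to the product of all the chains.

Work on cooling schedules [SVV09, Kol18, GLYYZ26] minimizes the number of samples. When those samples come from MCMC, the known mixing bound multiplies the whole cost.

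Our algorithm uses Neal's annealed importance sampling [Nea01]. The idea of bracketing $Z$ between forward and reverse runs is the bidirectional Monte Carlo method of Grosse, Ghahramani and Adams [GGA15]; see also [GAR16]. Their reverse run starts from an exact sample of the target. We show that one relaxation time of the target chain can replace that sample, even though it need not bring the chain close to stationarity. Round trips along a schedule also occur in tempered transitions [Nea96].

Guo, Tao and Chen [GTC25] bound the error of Langevin annealing by the action of the annealing path, and He et al. [HJLWZ26] develop a discrete action for sampling. Lemma 2.4 is a discrete-time estimate of this kind. Our algorithm needs no advance bound on the action.

For a single mean, the two basic lower-bound arguments are classical: tilt the distribution, or hide a small mass (compare [DKLR00]). Our forward lower bounds use a hidden mass that becomes indistinguishable from the rest at an unknown level.

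| Method | Cost, omitting logarithms | $\mathcal T$ bounds |
|---|---|---|
| Static product estimator, warm starts | $m^2\mathcal T/\varepsilon^2$ | all chains |
| DynaMITE on each ratio | $m^2\mathcal T/\varepsilon+m^2V/\varepsilon^2$, plus burn-in | all chains |
| RoundTrip (Section 3) | $(\mathcal T+m)/\varepsilon+mV/\varepsilon^2$ | $M_m$ only |
| Lower bound, all algorithms | $\mathcal T/\varepsilon+mV/\varepsilon^2$ | all chains |
| Lower bound, forward algorithms | $m\mathcal T/\varepsilon+mV/\varepsilon^2$ | all chains |

*Table 1. The lower bounds hold on the instances, and in the parameter range, of Theorem 4.1.*

### 1.3 Our Contributions

1. We give an observable two-sided certificate for $Z$ that needs only a relaxation-time bound for the target chain (Lemma 2.3).
2. We use it to remove a factor $m^2$ from the loose-bound term of DynaMITE-based counting, a factor $m$ from its variance term, and its burn-in (Theorems 3.1 and 3.2).
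3. We obtain a sampler with total variation error $\delta$ and expected cost $O(\mathcal T\log(1/\delta)+m+mV)$, for unknown finite $V$ (Theorem 3.3).
4. In the black-box model, for $\mathcal T\le2^{\lfloor m/2\rfloor}$, we prove that the counting bound is optimal up to an iterated logarithm on an explicit family (Theorem 4.1).
5. On that family, forward algorithms pay for $\mathcal T$ a factor $\Omega(m)$ more often, both in counting and, when $\mathcal T$ is loose by a large enough constant factor, in sampling (Theorems 4.1 and 4.2).

All proofs are in Appendix A.

## 2 Round Trips

**Definition 2.1 (Schedule).** A *schedule of length $N$* is a sequence of weights $w_0\equiv1,w_1,\dots,w_N:S_0\to[0,\infty)$ with nonempty supports $\Omega_0\supseteq\dots\supseteq\Omega_N$. It comes with chains $P_t$ on $\Omega_t$, for $t<N$, that are reversible for $\nu_t\propto w_t\pi_0$. Its *target* is $\pi=\nu_N$, with normalizing constant $Z=\pi_0(w_N)$. Its *action* is
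$$A=\sum_{t<N}v\Bigl(P_t,\sqrt{\nu_{t+1}/\nu_t}\Bigr).$$

A *forward run* draws $X_0\sim\pi_0$ and then $X_{t+1}\sim P_t(X_t,\cdot)$. Its weight is
$$W=\prod_{t<N}\frac{w_{t+1}(X_{t+1})}{w_t(X_{t+1})}.$$
The run is abandoned, with $W=0$, as soon as a factor vanishes. A *backward run* from $y\in\Omega_N$ sets $X_N=y$ and draws $X_t\sim P_t(X_{t+1},\cdot)$ for $t=N-1,\dots,0$. The same product defines its weight $W'>0$.

Fix a chain $M$ that is reversible for $\pi$. For an instance, this is $M_m$.

**Definition 2.2 (Round trip).** For $z>0$, a *$(z,s)$-round trip* makes a forward run, then takes $s$ steps of $M$ from its endpoint to a state $Y$, and then makes a backward run from $Y$. It records
$$U=\min(W/z,1),\qquad U'=\min(z/W',1).$$
If $W=0$, it stops early and records $U=0$, $U'=1$. Write $\alpha=\mathbb EU$ and $\ell=\mathbb E[U(1-U')]$.

The truncated estimate $z\alpha$ never exceeds $Z$, but it may miss most of the mass. The observable loss $\ell$ measures the missing fraction to within a factor 2.

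**Lemma 2.3 (Certificate).** Suppose $M$ has relaxation time at most $\mathcal T$, and $s\ge\mathcal T$. For every schedule and every $z>0$,
$$\frac{\ell}{\alpha}\le1-\frac{z\alpha}{Z}\le\frac{2\ell}{\alpha}.$$

The next two lemmas show when the certificate succeeds.

**Lemma 2.4.** For every schedule, $\mathbb EW=Z$ and $\kappa:=\mathbb E(\sqrt{W/Z}-1)^2\le5A$.

**Lemma 2.5.** For every instance and every $n\ge1$, there is a schedule of length $mn$ with $w_{mn}=\mathbf 1_{S_m}$ and action at most $16V/n$. Each of its steps takes one query.

**Remark.** No relaxation time appears in Lemmas 2.4 and 2.5. The intermediate chains may mix arbitrarily slowly, provided $V$ is small.

## 3 The RoundTrip Algorithm

We assume a schedule for every length $N$ divisible by $m$, all with the same final weight function. Let $\mathcal A$ be such that the schedule of length $N$ has action at most $\mathcal A/N$. The algorithm does not know $\mathcal A$. For an instance, Lemma 2.5 gives
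$$\mathcal A=16mV.$$

As in DynaMITE, the effort doubles until a test is passed. Let $N_0$ be the least multiple of $m$ that is at least $\mathcal T$.

> **RoundTrip.** For $j=0,1,2,\dots$, use the schedule of length $N_j=2^jN_0$.
>
> 1. Make one pilot forward run, and let $z$ be four times its weight. If $z=0$, go to the next round.
> 2. Put $L_j=\log(4(j+1)^2/\delta)$. Make $K_j=\lceil800L_j/\varepsilon\rceil$ independent $(z,\mathcal T)$-round trips.
> 3. Let $\bar U$ and $\bar R$ be the averages of $U$ and of $R=(U-\frac14)^2+U(1-U')$.
> 4. If $\bar R\le\varepsilon/100$, return $z\bar U$.

**Theorem 3.1 (Correctness).** Let $0<\varepsilon\le1/10$ and $0<\delta\le1/2$. If $M$ has relaxation time at most $\mathcal T$, then RoundTrip is $(\varepsilon,\delta)$-correct.

**Theorem 3.2 (Efficiency).** If in addition $\mathcal A<\infty$, then its expected cost is
$$O\left(\frac{\mathcal T+m}{\varepsilon}\log\frac1\delta+\frac{\mathcal A}{\varepsilon^2}\log\frac{\log(e+\mathcal A/(\varepsilon\mathcal T))}{\delta}\right).$$

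**Theorem 3.3 (Sampling).** Under the same assumptions, there is an algorithm that does not know $\mathcal A$, outputs a state whose law is within total variation distance $\delta$ of $\pi$, and has expected cost $O(\mathcal T\log(1/\delta)+m+\mathcal A)$.

## 4 Lower Bounds

For $\tau\ge2$, call an instance *$\tau$-plain* if $|S_i|=2^{-i}|S_0|$ and each $M_i$ holds with probability $1-1/\tau$ and otherwise jumps to a uniform element of $S_i$. Its chains have relaxation time at most $\tau$, and (1) gives $V=m(2\tau-1)/4$.

Call an instance *$\mathcal T$-valid* if **all** its chains have relaxation time at most $\mathcal T$. This is a stronger promise than RoundTrip uses.

**Theorem 4.1 (Counting).** Let $m\ge64$, $2\le\tau\le\mathcal T\le2^{\lfloor m/2\rfloor}$, $0<\varepsilon\le1/10$ and $0<\delta\le1/100$. Consider an algorithm that is $(\varepsilon,\delta)$-correct on all $\mathcal T$-valid instances. On some $\tau$-plain instance its expected cost is
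$$\Omega\left(\Bigl(\frac{\mathcal T}{\varepsilon}+\frac{mV}{\varepsilon^2}\Bigr)\log\frac1\delta\right).$$
If the algorithm is forward, then $\mathcal T/\varepsilon$ can be replaced by $m\mathcal T/\varepsilon$.

**Theorem 4.2 (Forward sampling).** Let $m\ge64$, $\tau\ge2$ and $288\tau\le\mathcal T\le2^{\lfloor m/2\rfloor}$. Consider a forward algorithm that outputs one of the states it has obtained. Suppose that its output is within total variation distance $1/4$ of $\pi_m$ on all $\mathcal T$-valid instances. Then its expected cost is $\Omega(m\mathcal T)$ on some $\tau$-plain instance.

### 4.1 Discussion and comparison with the upper bounds

On plain instances, Theorems 3.2 and 4.1 differ only by the iterated logarithm in the variance term. They agree up to constants when $\mathcal T\ge mV/\varepsilon$. In that regime the optimal cost is $\Theta(\mathcal T\varepsilon^{-1}\log(1/\delta))$, and forward algorithms lose a factor $\Omega(m)$.

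For sampling with error $1/4$, take $\tau=2$ and $\mathcal T\ge m^2$. Theorem 3.3 then gives cost $O(\mathcal T)$, while forward algorithms need $\Omega(m\mathcal T)$.

In particular, no better mean estimator, applied separately to each ratio, can match RoundTrip. We do not determine whether the iterated logarithm is necessary, and we do not prove matching upper bounds within the forward class.

## 5 Applications to Counting Problems

**Colorings.** Let $G$ have $m$ edges and maximum degree $\Delta$, and let $k\ge\Delta+2$. As in [Jer95, CHU20], let $S_i$ be the set of $k$-colorings that are proper on the first $i$ edges. Let $M_i$ be lazy Glauber dynamics on $S_i$.

Recoloring one endpoint of the next edge injects $S_i\setminus S_{i+1}$ into $S_{i+1}$, so this is an instance. The chains are irreducible, so $V<\infty$. RoundTrip therefore counts the proper colorings in $\tilde O((\mathcal T+m)/\varepsilon+mV/\varepsilon^2)$ expected steps, where $\mathcal T$ bounds the relaxation time on $G$ alone. The gain matters when $\mathcal T$ is loose. We claim no improvement over specialized algorithms when sharp bounds are known.

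**Gibbs distributions.** The method also applies in the setting of [HZCU21].

**Corollary 5.1.** Let $H:S_0\to[0,\infty)$ and $0<\beta<\infty$. Suppose we can evaluate $H$, draw from $\pi_0$, and simulate a lazy reversible chain for each law proportional to $e^{-bH}\pi_0$, $0\le b\le\beta$. Suppose these chains have relaxation times at most an *unknown* $\tau$, and that a bound $\mathcal T$ is known at $b=\beta$. Then, for $\varepsilon\le1/10$ and $\delta\le1/2$, there is an $(\varepsilon,\delta)$-correct estimator of $\pi_0(e^{-\beta H})$ with expected cost
$$O\Bigl(\frac{\mathcal T}{\varepsilon}\log\frac1\delta\Bigr)+\tilde O\Bigl(\frac{\tau\beta\,\pi_0(H)}{\varepsilon^2}\Bigr).$$

## Appendix A. Complete Proofs

### A.1 Properties of round trips

Call a path $x_{0:N}$ *live* if $x_t\in\Omega_t$ for all $t$. These are the forward paths with $W>0$. On live paths, put
$$F(x)=\nu_0(x_0)\prod_{t<N}P_t(x_t,x_{t+1}),\qquad G(x)=\pi(x_N)\prod_{t<N}P_t(x_{t+1},x_t).$$
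Here $G$ is the law of a backward run started from $\pi$, so it has total mass 1. Reversibility gives the standard identity [Nea01]
$$\frac{G(x)}{F(x)}=\prod_{t<N}\frac{\nu_{t+1}(x_{t+1})}{\nu_t(x_{t+1})}=\frac{W(x)}Z.\tag{2}$$
In particular, $\mathbb EW=Z$.

**Proof of Lemma 2.3.** Let $a(y)\in(0,1]$ be the mean of $U'$ for a backward run from $y$, and let $b=\pi(a)$. By (2), a forward run satisfies, for every function $g$,
$$\mathbb E[U\,g(X_N)]=\sum_xG(x)\frac Zz\min\Bigl(1,\frac z{W(x)}\Bigr)g(x_N)=\frac Zz\,\pi(ag).\tag{3}$$
Taking $g=1$ gives $b=z\alpha/Z$. Taking $g=M^s(1-a)$ gives
$$\ell=\frac{\alpha}{b}\bigl(b-\langle a,M^sa\rangle_\pi\bigr).$$

Put $\lambda=e^{-s/\mathcal T}$. On mean-zero functions, $M^s$ has spectrum in $[0,\lambda]$. Also $\mathrm{Var}_\pi(a)\le b(1-b)$. Hence
$$b^2\le\langle a,M^sa\rangle_\pi\le b^2+\lambda b(1-b).\tag{4}$$
It follows that $(1-\lambda)(1-b)\le\ell/\alpha\le1-b$. Since $\lambda<1/2$, this proves the lemma. ∎

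**Proof of Lemma 2.4.** Assume $A<\infty$, and work in Euclidean space $\mathbb R^{S_0}$. Let $\phi_t=\sqrt{\nu_t}$. Let $D_t(x,y)=\sqrt{P_t(x,y)P_t(y,x)}$ on $\Omega_t\times\Omega_t$, and let $D_t$ vanish elsewhere. On $\Omega_t$, this matrix is $P_t$ conjugated by $\mathrm{diag}(\phi_t)$. So $D_t$ is symmetric, has spectrum in $[0,1]$, and fixes $\phi_t$.

Put $\psi_0=\phi_0$, $\psi_{t+1}=D_t\psi_t$ and $\rho_t=\langle\phi_t,\psi_t\rangle\in[0,1]$. Then $\rho_0=1$. By (2),
$$\rho_N=\sum_x\sqrt{F(x)G(x)}=\mathbb E\sqrt{W/Z}=1-\kappa/2.$$

Let $g_t=\sqrt{\nu_{t+1}/\nu_t}$, $c_t=\nu_t(g_t)\in[0,1]$ and $A_t=v(P_t,g_t)$. Then $\phi_{t+1}=c_t\phi_t+\xi_t$, where $\xi_t=(g_t-c_t)\phi_t$. Therefore
$$\rho_t-\rho_{t+1}=(1-c_t)\rho_t-\langle\xi_t,D_t\psi_t\rangle.$$

The first term is at most $1-c_t^2=\mathrm{Var}_{\nu_t}(g_t)\le A_t$. For the second, expand in an eigenbasis of $D_t$. Since $A_t<\infty$, the vector $\xi_t$ has no component at eigenvalue 1. For $0\le\lambda<1$,
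$$\frac{\lambda^2}{1-\lambda^2}\le\frac14\cdot\frac{1+\lambda}{1-\lambda}.$$
Cauchy–Schwarz with weights $1-\lambda^2$, together with (1), gives
$$|\langle\xi_t,D_t\psi_t\rangle|\le\tfrac12\sqrt{A_t}\,\sqrt{\|\psi_t\|^2-\|\psi_{t+1}\|^2}.$$

Sum over $t$ and apply Cauchy–Schwarz again. Since $1-\|\psi_N\|^2\le1-\rho_N^2\le\kappa$, we obtain
$$\kappa/2\le A+\tfrac12\sqrt{A\kappa}\le A+(A+\kappa)/4.$$
Thus $\kappa\le5A$. ∎

**Proof of Lemma 2.5.** For $i=0,\dots,m-1$ and then $j=n,\dots,1$, put $u=j/n$. Use the weight $w$ that equals 1 on $S_{i+1}$, $u^2$ on $S_i\setminus S_{i+1}$, and 0 elsewhere. End the schedule with $\mathbf 1_{S_m}$. In every case, the next weight is given by the same formula with $j-1$ in place of $j$.

The chain $P$ for $w$ proposes a step of $M_i$. It accepts a move out of $S_{i+1}$ with probability $u^2$, and accepts every other move. It is lazy and reversible for $\nu=w\pi_i/y$, where $y=\pi_i(w)\in[1/2,1]$.

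Let $\mathcal E_P(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\nu$. Let $\Gamma(P,f)$ be the least constant such that $\mathrm{Cov}_\nu(f,\varphi)^2\le\Gamma\,\mathcal E_P(\varphi)$ for all $\varphi$. This constant is the sum in (1) with numerators $1$ in place of $1+\lambda_k$. Hence $\Gamma\le v\le2\Gamma$.

Each edge flow $\nu(x)P(x,x')$ is at least $u^2/y$ times the corresponding flow of $M_i$. Moreover, $\nu$ and $\pi_i$ have the same conditional laws given $f_i$. Therefore
$$\mathcal E_P\ge\frac{u^2}y\mathcal E_{M_i},\qquad \mathrm{Cov}_\nu(f_i,\varphi)=\frac{u^2}{y^2}\mathrm{Cov}_{\pi_i}(f_i,\varphi).$$
These give $v(P,f_i)\le2u^2y^{-3}v_i$.

Let $\nu'$ be the next law, with normalizer $y'\ge1/2$. On $S_i$ we have $\sqrt{\nu'/\nu}=\sqrt{y/y'}\,(1-1/j+f_i/j)$. The contribution of this step to the action is thus at most
$$\frac y{y'j^2}\cdot\frac{2u^2v_i}{y^3}\le\frac{16v_i}{n^2}.$$
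Summing over $j$ and $i$ finishes the proof. ∎

### A.2 Correctness and efficiency

**Proof of Theorem 3.1.** Fix a round $j$ and condition on $z>0$. We show that the round returns a wrong answer with probability at most $2e^{-L_j}$.

Suppose first that $\mathbb ER>\varepsilon/50$. Since $R/2\in[0,1]$, the Chernoff bound shows that the test passes with probability at most $e^{-K_j\varepsilon/800}\le e^{-L_j}$.

Suppose instead that $\mathbb ER\le\varepsilon/50$. Then
$$\ell\le\varepsilon/50,\qquad\mathrm{Var}\,U\le\varepsilon/50,\qquad\alpha\ge\tfrac14-\sqrt{\varepsilon/50}\ge\tfrac15.$$
Lemma 2.3 gives $1-\varepsilon/5\le z\alpha/Z\le1$. By Bernstein's inequality, $|\bar U-\alpha|\le\varepsilon/10\le\varepsilon\alpha/2$, except with probability at most $2e^{-3K_j\varepsilon/32}\le2e^{-L_j}$. Outside that exception, $z\bar U/Z\in[1-\varepsilon,1+\varepsilon]$.

Finally, $\sum_j2e^{-L_j}=\frac\delta2\sum_j(j+1)^{-2}<\delta$. ∎

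**Proof of Theorem 3.2.** Let $j^*$ be the first round with $N_j\ge80000\mathcal A/\varepsilon$. For $j\ge j^*$, Lemma 2.4 gives $\kappa\le\varepsilon/16000$. We show that each such round stops with probability at least $2/3$.

Write $r=W/Z$, $\zeta=z/Z$ and $\sigma=\sqrt\varepsilon/10$. The event $|r-1|>\sigma$ implies $|\sqrt r-1|>\sigma/3$. So the pilot gives $|\zeta/4-1|\le\sigma$, except with probability at most $900\kappa/\varepsilon$.

Condition on such a pilot, so that $3\le\zeta\le5$. For a fresh run, $U=\min(r,\zeta)/\zeta$, and
$$|U-\tfrac14|\le\tfrac13\bigl((1+\sqrt5)|\sqrt r-1|+\sigma\bigr).$$
Thus $\mathbb E(U-\frac14)^2\le\frac52\kappa+\sigma^2/4$.

Next use the left inequality of Lemma 2.3, together with $\alpha\le1$, $\mathbb Er=1$ and $(r-3)_+\le\frac32(\sqrt r-1)^2$. They give
$$\ell\le1-\mathbb E\min(r,\zeta)=\mathbb E(r-\zeta)_+\le\tfrac32\kappa.$$
Hence $\mathbb ER\le4\kappa+\varepsilon/400$. By Markov's inequality, and counting a bad pilot, the round fails to stop with probability at most $1/4+1300\kappa/\varepsilon<1/3$.

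Round $j$ costs $O(N_jL_j/\varepsilon)$, because $N_j\ge\mathcal T$. Round $j^*+t$ is reached with probability at most $3^{-t}$, and $L_{j^*+t}\le L_{j^*}+2\log(1+t)$. The expected cost is therefore $O(N_{j^*}L_{j^*}/\varepsilon)$.

If $j^*=0$, this is the first term of the theorem. Otherwise $N_{j^*}=O(\mathcal A/\varepsilon)$ and $2^{j^*}=O(\mathcal A/(\varepsilon\mathcal T))$, which gives the second. ∎

**Proof of Theorem 3.3.** Now let $N_0$ be the least multiple of $m$ that is at least $2\mathcal T\log(4/\delta)$. In round $j$, use the schedule of length $s=2^jN_0$ as follows.

1. Let $z$ be the weight of a pilot forward run. If $z=0$, skip the round.
2. Make one $(z,s)$-round trip, and accept it with probability $UU'$.
3. On acceptance, take $s$ further steps of $M$ from $Y$ and output the result.

Condition on $z>0$, and define $a$, $b$ and $\lambda$ as in the proof of Lemma 2.3. By (3) and reversibility, the law of $Y$ restricted to acceptance has density $q=(\alpha/b)\,a\,M^sa$ with respect to $\pi$. By (4) and $\alpha,a\le1$,
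$$\alpha b\le\pi(q)\le b+\lambda,\qquad\|q\|_{L^2(\pi)}\le b^{-1/2}.$$

*Cost.* Suppose $s\ge720\mathcal A$, so that $\kappa\le1/144$. Write $r=W/Z$ and $\zeta=z/Z$. Cauchy–Schwarz gives $\mathbb E|r-1|\le2\sqrt\kappa$, and hence $\mathbb E\min(r,1)\ge1-\sqrt\kappa$. Therefore
$$b=\mathbb E\min(r,\zeta)\ge\min(1,\zeta)(1-\sqrt\kappa).$$
The acceptance probability is at least
$$\alpha b=b^2/\zeta\ge(1-|\zeta-1|)(1-\sqrt\kappa)^2.$$
The last expression vanishes at $\zeta=0$, so it also bounds skipped rounds. Since $\zeta$ has the law of $r$, the round accepts with probability at least $1-4\sqrt\kappa\ge2/3$. The algorithm thus stops almost surely, at expected cost $O(N_0+\mathcal A)$.

*Accuracy.* Given $z$, the output of the round has subprobability density $M^sq$. Separating the cases $b\le\lambda$ and $b>\lambda$ gives
$$\|M^sq-\pi(q)\|_{L^1(\pi)}\le\min\bigl(2(b+\lambda),\ \lambda b^{-1/2}\bigr)\le4\sqrt\lambda.$$
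Average over the pilot, and sum over rounds, weighting each by the probability of reaching it. The constants $\pi(q)$ then sum to 1. In round $j$ we have $\sqrt\lambda\le(\delta/4)^{2^j}$. The total variation error is therefore at most $2\sum_j(\delta/4)^{2^j}\le\delta$. ∎

**Proof of Corollary 5.1.** Take $b_t=t\beta/N$ and $w_t=e^{-b_tH}$. The function $\Lambda(b)=\log\pi_0(e^{-bH})$ is convex. With $c_t$ and $A_t$ as in the proof of Lemma 2.4, we have $A_t\le2\tau(1-c_t^2)$, and
$$1-c_t^2\le-\log c_t^2=\Lambda(b_t)+\Lambda(b_{t+1})-2\Lambda\Bigl(\frac{b_t+b_{t+1}}2\Bigr)\le\frac\beta{2N}\bigl(\Lambda'(b_{t+1})-\Lambda'(b_t)\bigr).$$
The sum telescopes, and $\Lambda'(\beta)-\Lambda'(0)\le\pi_0(H)$. Apply Theorems 3.1 and 3.2 with $m=1$ and $\mathcal A=\tau\beta\pi_0(H)$. ∎

### A.3 Removing the names of states

Both lower bounds compare a plain instance with finitely many alternatives. We first make the names of states uninformative.

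A *template* specifies disjoint parts $B_0,B_1,\dots$ and rational, unnormalized masses $\omega(B_r\cap S_i)$. A *class* is a nonempty set of all states with a given part and depth. Each chain holds with probability $1-1/\tau$ and otherwise *jumps*. A jump picks a class, by a law that depends only on the chain and the current class, and then picks a uniform element of that class.

We realize a template by partitioning $S_0$ uniformly at random into classes of the prescribed proportions. We then choose $x_*$ uniformly in $B_0\cap S_m$. The *plain template* has one part, with $\omega(S_i)=2^{-i}$ and uniform jumps.

The *anonymous oracle* follows the same class dynamics. However, it names the result of every draw and every jump by a uniformly random name not used before.

Fix a query budget $Q$, a tolerance $\delta_0>0$, and finitely many templates. Choose a common size $|S_0|$ for which every class has integer size at least $(Q+1)^2/\delta_0$. During the first $Q$ queries, a uniform element of a class has already been seen with probability at most $\delta_0/(Q+1)$. Otherwise, by symmetry of the partition, its name is uniform among the unused names.

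Thus, for each template, the realized and anonymous oracles can be coupled to agree on the first $Q$ queries, except with probability $\delta_0$. An anonymous answer reveals only its depth and whether the chain held or jumped.

Below, $h=\lfloor m/2\rfloor$, so that $2^{-h}\le1/\mathcal T\le1/\tau$.

### A.4 The counting lower bounds

**Proof of Theorem 4.1.** Suppose the expected cost is at most $Q/4$ on every $\tau$-plain instance. We bound $Q$ from below. Put $L=\log(1/\delta)$ and $\delta_0=\delta$.

Let $E$ be the event that the algorithm stops within $Q$ queries with an output in $[(1-\varepsilon)2^{-m},(1+\varepsilon)2^{-m}]$. Let $\mathbb P$ be the law of the anonymous plain transcript, truncated after $Q$ queries. Then $\mathbb P(E)\ge3/4-2\delta\ge0.7$.

Let $\mathbb P'$ be the corresponding law for a $\mathcal T$-valid template whose value $Z'$ satisfies
$$2^mZ'>\frac{1+\varepsilon}{1-\varepsilon}.\tag{5}$$
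Then $\mathbb P'(E)\le2\delta$, and so
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge0.7\log\frac1{2\delta}-\log2\ge0.4L.\tag{6}$$

*Tilted ratios.* Choose a rational $\eta\in[6\varepsilon/m,7\varepsilon/m]$. Modify the plain template by making $|S_{i+1}|/|S_i|=(1+\eta)/2$ for $i\ge h$. Jumps remain uniform, so the template is $\mathcal T$-valid. Also $2^mZ'=(1+\eta)^{m-h}\ge1+3\varepsilon$, which implies (5).

A depth is generated by successive survival trials. Each altered trial has divergence $-\frac12\log(1-\eta^2)\le\eta^2$. Under $\mathbb P$, a jump involves at most 2 altered trials on average, and a draw at most $2^{1-h}$. Each query therefore contributes at most $2\eta^2/\tau$ to the divergence. The chain rule and (6) give
$$Q\ge\frac{\tau m^2L}{245\,\varepsilon^2}.\tag{7}$$

*A hidden part that blends in at level $k$.* Choose a rational $\theta\in[4\varepsilon,5\varepsilon]$. For $h<k\le m$, template $k$ has two parts, with
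$$\omega(B_0\cap S_i)=2^{-i},\qquad\omega(B_1\cap S_i)=\theta\,2^{-\max(i,k)}.$$
For $i>k$, a jump of $M_i$ is uniform on $S_i$. For $i\le k$, it is uniform on $S_i$ with probability $\tau/\mathcal T$, and is otherwise uniform on the current part within $S_i$.

All nontrivial eigenvalues are $1-1/\tau$ or $1-1/\mathcal T$, so the template is $\mathcal T$-valid. It satisfies (5), because
$$2^mZ'=\frac{1+\theta}{1+\theta2^{-k}}\ge\frac{1+4\varepsilon}{1+\varepsilon}>\frac{1+\varepsilon}{1-\varepsilon}.$$

Add a flag to the transcript whenever a draw, or a step of a chain $M_i$ with $i\le k$, returns a state in $B_1$. The algorithm ignores flags, so (6) holds for the resulting law $\mathbb P_k$. No flag occurs under $\mathbb P$, so only flag-free histories matter in the chain rule.

On a flag-free history, a forward algorithm applies the chains $M_i$ with $i\le k$ only to states in $B_0$. When $k=m$, this is true of *every* algorithm. In either case, the queries contribute to $\mathrm{KL}(\mathbb P\|\mathbb P_k)$ as follows.

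- A step of $M_i$ with $i>k$ contributes 0, since its depth law is the plain one.
- A jump of $M_i$ with $i\le k$ enters $B_1$ with probability $x\le(\tau/\mathcal T)\theta2^{i-k}\le1/2$, and otherwise has the plain depth law. The step contributes $\tau^{-1}\log\frac1{1-x}\le2\theta2^{i-k}/\mathcal T$.
- A draw similarly contributes at most $2\theta2^{-k}$.

For $k=m$, each query contributes at most $2\theta/\mathcal T$. By (6), every algorithm has
$$Q\ge\frac{\mathcal TL}{25\,\varepsilon}.\tag{8}$$

For a forward algorithm, sum (6) over the $m-h\ge m/2$ values of $k$. All expectations in the chain rule are taken under the same law $\mathbb P$. The contributions of any one query form a geometric series in $k$, with sum at most $4\theta/\mathcal T$. Hence $0.2mL\le4\theta Q/\mathcal T$, and
$$Q\ge\frac{m\mathcal TL}{100\,\varepsilon}.\tag{9}$$
Since $V\le m\tau/2$, the bounds (7), (8) and (9) prove the theorem. ∎

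### A.5 The sampling lower bound

*Idea.* Starting at an unknown level, a new and heavier part becomes indistinguishable from the visible ones at every level. The parts form a ladder, which the chains climb at rate $O(1/\mathcal T)$. To reach the top, or even to notice that the ladder exists, a forward algorithm must keep up with its growth.

**Proof of Theorem 4.2.** Suppose the expected cost is at most $Q/4$ on all $\tau$-plain instances, where $Q=m\mathcal T/60000$. Take $\delta_0=0.01$.

*The templates.* For $h<k\le3m/4$, use parts $B_0,\dots,B_{m-k}$ with
$$\omega(B_0\cap S_i)=2^{-i},\qquad\omega(B_r\cap S_i)=(4/3)^r\,2^{-\max(i,k+r)}\quad(r\ge1).$$
Each part keeps at least half its mass from one level to the next.

At level $i$, the *open blocks* are the sets $B_r\cap S_i$ with $r\le(i-k)_+$. A uniform element of an open block has the plain depth law. For $i<m$, the remaining parts together form one *closed block*. Arrange the blocks on a path in increasing order, with the closed block last.

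A jump of $M_i$ is *marked* with probability $288\tau/\mathcal T$. A marked jump first makes a Metropolis move on the path of blocks. It proposes left or right with probability $1/2$ each, and accepts with probability $\min(1,\text{mass ratio})$. Proposals off the path are rejected. An unmarked jump keeps its block. Every jump then ends at a uniform element of the resulting block. This chain is lazy and reversible for $\pi_i$.

*Validity.* We claim that the Metropolis chain has conductance at least $1/12$. For $i<k$ there are two blocks, and the conductance is $1/2$.

For $i\ge k$, the open masses increase by factors of $4/3$. The closed block, if present, has at least $2/3$ of the mass of the last open block. Given a cut, consider the side that omits the last block of the path, and let $\mu$ be the mass of its rightmost block. That side has mass at most $4\mu$, and the flow out of it is at least $\mu/3$. This proves the claim.

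By Cheeger's inequality, the Metropolis chain has spectral gap at least $1/288$. So $M_i$ has gap at least $1/\mathcal T$ on functions that are constant on blocks. On their orthogonal complement it acts as multiplication by $1-1/\tau$. The templates are therefore $\mathcal T$-valid.

*Coupling.* Run the algorithm on the anonymous plain oracle for at most $Q$ queries. Secretly mark each jump independently with probability $288\tau/\mathcal T$. Let $J_i$ count the marked jumps of $M_i$, and put $J=\sum_iJ_i$. Then $\mathbb EJ\le288Q/\mathcal T$.

For each $k$, couple this run to the anonymous run on template $k$, using the same marks and independent randomness for the hidden parts. An *exposure* occurs when a query lands in the closed block of its level, where draws have level 0.

Before an exposure, every answer with tag $j$ lies in a part that is open at level $j$, and hence open at all later levels. Because the algorithm is forward, all its steps then start in open blocks. The visible answers of the two runs can therefore be kept identical until the first exposure.

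We bound the probability of a first exposure of each kind, summed over $k$.

1. A draw causes an exposure with probability at most $\sum_{r\ge1}2^{-k}(2/3)^r=2^{1-k}$. The total over all draws and all $k$ is at most $2^{1-h}Q\le2Q/\mathcal T$.
2. A marked jump at level $i<k$ causes an exposure with probability at most $\frac12\cdot2^{1-k}/2^{-i}=2^{i-k}$. The total is at most $\mathbb EJ$.
3. An exposure at level $i\ge k$ requires a marked jump from part $B_{i-k}$. Reaching that part takes at least $i-k$ earlier marked jumps, all at levels in $[k,i]$. So it requires $J_k+\dots+J_i\ge i-k+1$.

At most $J$ values of $k$ admit an interval $[k,i]$ as in item 3. To see this, take the least such $k$ and its interval, then the least such $k$ beyond that interval, and so on. These disjoint intervals cover all such values of $k$, and their total length is at most $J$. Item 3 thus contributes at most $\mathbb EJ$.

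The three totals add up to at most $578Q/\mathcal T$. There are at least $m/5$ values of $k$, so one of them has exposure probability below $0.05$. Fix this $k$. By Markov's inequality, $\Pr(J>m/8)<0.04$.

*The contradiction.* Without an exposure, every state obtained has part index at most $J$. On a random realization of template $k$, the algorithm therefore outputs a state of part index at most $m/8$ with probability at least
$$0.75-2\delta_0-0.05-0.04=0.64.$$
However, $m/8\le m-k-8$, and at level $m$ the masses of the parts increase by factors of $4/3$. These states thus have $\pi_m$-mass at most $(3/4)^8<0.11$. On every realization, a correct sampler outputs one of them with probability at most $0.11+0.25=0.36$. This is a contradiction. ∎

## Appendix B. Results Used from the Literature

**Concentration** [BLM13]. Let $\bar X$ be the average of $K$ independent copies of a $[0,1]$-valued variable with mean $\mu$ and variance $\sigma^2$. Then
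$$\Pr(\bar X\le\mu/2)\le e^{-K\mu/8},\qquad\Pr(|\bar X-\mu|\ge t)\le2\exp\Bigl(-\frac{Kt^2}{2\sigma^2+2t/3}\Bigr).$$

**Divergence.** We use the chain rule for Kullback–Leibler divergence. We also use the following consequence of data processing: for every event $E$,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2.$$

**Cheeger's inequality** (Jerrum–Sinclair and Lawler–Sokal; see [LP17]). A reversible chain $P$, not necessarily lazy, with stationary law $\nu$ satisfies $1-\lambda_2\ge\Phi^2/2$. Here
$$\Phi=\min_{0<\nu(B)\le1/2}\ \frac1{\nu(B)}\sum_{x\in B,\,y\notin B}\nu(x)P(x,y).$$
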